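# The Price of a Single Pass When All Gaps Are Known: Tight Expected Sample Complexity for Random-order Streaming Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best arm identification when $n$ arms arrive in a single pass and only $m$ of them can be stored. Assadi and Wang [NeurIPS 2022] showed that neither random arrival nor knowledge of all reward gaps suffices on its own to reach the offline instance-sensitive bound $\mathbf H_2^\delta$, where $\delta$ is the failure probability. With the assumptions combined, they reached it up to an additive term polynomial in the inverse of the smallest gap.

We determine how far this combined setting can be improved. For random arrival, known gaps and $\delta\le 1/4$, the worst-case ratio between the optimal *expected* sample complexity and $\mathbf H_2^\delta$ is
$$\Theta\left(1+\frac{\log\log(1/\delta)}{\log(m+1)}\right).$$
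Thus the additive term cannot be deleted with constant memory, and $\log^{\Omega(1)}(1/\delta)$ stored arms are necessary and sufficient to delete it in expectation. The full list of gaps is essential. Given only $n$, the smallest gap and $\mathbf H_2^\delta$, the worst-case ratio for a single-arm memory is $\Omega(\log(1/\delta))$, which is exponentially larger.

## 1 Introduction

In the streaming multi-armed bandits (MABs) model of [AW20], arms arrive one at a time, and an arm that is not kept in memory can never be pulled again. The task is to find the arm with the highest mean $p^*$ with probability $1-\delta$.

Write $g_i=\Delta_{[i]}$ for the gap between the best arm and the arm of rank $i$, so that $0=g_1<g_2\le\dots\le g_n$. Define
$$D:=\ln\frac1\delta,\qquad c(g):=\frac1{g^2}\ln\Big(\frac1\delta\ln\frac eg\Big),\qquad H:=\mathbf H_2^\delta=\sum_{i=2}^n c(g_i).$$
With unlimited memory, $O(H)$ pulls suffice [KKS13].

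Assadi and Wang [AW22] proved that small-memory algorithms cannot attain this bound under random arrival alone, or with known gaps alone. They also gave a single-arm algorithm for random arrival which, given $n$, $g_2$ and $H$, always stops within
$$O\Big(H+g_2^{-7}\log^2\tfrac n\delta\,\log^2\big(\tfrac1\delta\log\tfrac1{g_2}\big)\Big)\tag{1}$$
pulls. None of their lower bounds applies once the two assumptions are combined. This raises the following question.

> *If the order is random and every gap is known, does a single pass cost anything at all?*

### 1.1 Our Contributions

It does, and we find the cost up to a constant factor. All three theorems concern a single pass over a uniformly random order.

**Theorem 1 (Lower bound).** *Let $n\ge2$, $m\ge1$ and $\delta\le\min\{1/4,1/\ln n\}$. There is an instance of $n$ Bernoulli arms on which every $\delta$-correct algorithm with memory $m$, even if given all gaps, has expected sample complexity*
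$$\Omega\left(H\cdot\Big(1+\frac{\ln\min\{n,D\}}{\ln(m+1)}\Big)\right).$$

**Theorem 2 (Matching algorithm).** *Let $n>m\ge1$ and $\delta\le1/4$, and put $\kappa:=H/c(g_{m+1})$, so that $\kappa\ge m$. Given all gaps, there is a $\delta$-correct algorithm with memory $m$ and expected sample complexity*
$$O\left(H\cdot\Big(1+\frac{\ln\min\{n,D\}}{\ln(\kappa+1)}\Big)\right).$$

Maximizing over $n$ and the instance gives the ratio in the abstract. For every fixed $\beta>0$, Theorem 2 also gives $O(H+c(g_2)D^{\beta})$ expected pulls with one stored arm: split according to whether $\kappa\ge D^{\beta/2}$. Compared with (1), the exponent of $1/g_2$ falls from $7$ to $2$ and the dependence on $n$ disappears. In exchange, our bound holds in expectation and uses all the gaps. The next result shows that the inputs used in (1) would not be enough.

**Theorem 3 (Knowing $H$ is weaker).** *Let $n,m,\delta$ be as in Theorem 1. There is an instance on which every $\delta$-correct algorithm with memory $m$ that is given only the exact values of $n$, $g_2$ and $H$ has expected sample complexity*
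$$\Omega\left(H\cdot\Big(1+\frac{\min\{\ln n,\,D/m\}}{\ln(m+1)}\Big)\right).$$

For one stored arm and $\delta=1/n$, the results read as follows.

| Given to the algorithm | Worst-case expected pulls divided by $H$ |
|---|---|
| $n$, $g_2$ and $H$ | $\Omega(\log n)$ |
| all gaps | $\Theta(\log\log n)$ |

### 1.2 Our Techniques

When the gaps are known, the multiset of means is known up to a common shift. Extra pulls are needed when the best arms seen so far are nearly tied and the algorithm cannot yet rule out that one of them is the overall best. The lower bound makes this happen about $\log D/\log(m+1)$ times in a typical order.

The algorithm rests on a converse. A cluster of arms large enough to make near-ties likely also reveals the shift, after a factor of only $\mathrm{poly}(D)$ more of the stream. The main difficulty is to read off the shift cheaply. We do so with a statistic whose variance and sensitivity are of the same order, and whose sampling cost is close to both (Section 5.3).

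### 1.3 Related Work

The closest work is [AW22]. We borrow its look-alike groups of arms with increasing rewards, and its multi-level tests, which go back to [KKS13]. Lemma 3.1 is a version of its arm-trapping lemma, proved by a change of measure in the style of [MT04]. The dependence of trapping on $\delta$ was studied in [CHZ25].

Offline identification with means known up to a permutation is studied in [SJR17]. For multiple passes, see [JHTX21, AW24, KW25].

## 2 Preliminaries

**The model.** Rewards lie in $[0,1]$. Randomized rounding lets us assume that they are Bernoulli. An algorithm may pull the arriving arm and the at most $m$ stored arms. As usual, computation and stored statistics are free.

An algorithm is *$\delta$-correct* if it outputs the best arm with probability at least $1-\delta$ on every instance consistent with its inputs. Probabilities and expectations are over the order, the rewards and the algorithm's coins. We write $N(g):=|\{i:g_i\le g\}|$.

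**Time stamps.** We generate the random order by giving the arms independent uniform *stamps* in $[0,1]$. An algorithm can simulate the stamps by sorting $n$ uniform numbers. A *window* is an interval of stamps.

We use the Chernoff bounds and the following standard results.

**Proposition 2.1 (Hoeffding, Bernstein).** *The average of $\nu$ independent samples in $[0,1]$ exceeds its mean by $t$ with probability at most $e^{-2\nu t^2}$, and likewise for falling below it. A sum of independent variables in $[0,b]$ with total variance $V$ is within $O(\sqrt{Vt}+bt)$ of its mean with probability at least $1-2e^{-t}$.*

**Proposition 2.2 ([KKS13]).** *There is an offline algorithm that, with probability at least $1-\delta$, finds the best arm within $O(H)$ pulls.*

**Proposition 2.3 ([KCG16, Lemma 1]).** *Fix two bandit instances $\nu,\nu'$ with mutually absolutely continuous arms, an almost surely terminating algorithm, and an event $E$ determined by its run. If $T_i$ counts the pulls of arm $i$, then*
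$$\sum_i\mathbb E_\nu[T_i]\,\mathrm{KL}(\nu_i\|\nu_i')\ge \mathrm{kl}\big(\Pr\nolimits_\nu(E),\Pr\nolimits_{\nu'}(E)\big),$$
*where $\mathrm{kl}$ is the binary relative entropy.*

## 3 An Arm Trapping Lemma at High Confidence

We will apply the next lemma to streams conditioned on a rare event, so it allows an error larger than $\delta$.

**Lemma 3.1.** *Let $\delta\le10^{-3}$. Let $\sigma$ be a random sequence of Bernoulli arms whose best arm, at position $P$, has mean in $[\frac14+\varepsilon,\frac34]$. Obtain $\sigma^-$ by lowering that mean by $\varepsilon$. Suppose an algorithm fails on $\sigma$ with probability at most $2\delta^{4/5}$. Then, on $\sigma^-$, the event*
$$A:\quad\text{arm $P$ is pulled at most } u:=D/(24\varepsilon^2)\text{ times and is not output}$$
*has probability at most $1/4$.*

*Proof.* Fix the sequence of means. The event $A$ depends on the rewards of arm $P$ only through the first $\lfloor u\rfloor$ of them. Under $\sigma$, the second moment of their likelihood ratio is at most $(1+6\varepsilon^2)^u\le\delta^{-1/4}$. By Cauchy–Schwarz, $\Pr_{\sigma^-}(A)^2\le\delta^{-1/4}\Pr_\sigma(A)$.

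By Jensen's inequality, the same holds after averaging over the sequence. On $\sigma$, the event $A$ implies failure. Hence $\Pr_{\sigma^-}(A)^2\le2\delta^{11/20}\le1/16$. ∎

## 4 The Lower Bounds

Throughout this section, $\varepsilon:=1/(8n^2)$. Since $\delta\le\min\{1/4,1/\ln n\}$, we have $c(\varepsilon)=\Theta(D/\varepsilon^2)$.

We first dispose of the term $\Omega(H)$ in both theorems. Take means $\frac12+\varepsilon,\frac12,0,\dots,0$, so that $H=O(D/\varepsilon^2)$. Apply Proposition 2.3 to each order and the order with the top two arms swapped. The event is that the algorithm outputs the position that is best in the first order. Averaging over orders and using the convexity of $\mathrm{kl}$ gives
$$O(\varepsilon^2)\cdot\mathbb E[\text{pulls}]\ge\mathrm{kl}(1-\delta,\delta)=\Omega(D).$$
We may therefore assume that the fraction in the theorem being proved exceeds a large constant. In particular, $D$ is large.

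### 4.1 The Hard Instance

**The high-level idea.** The arms form tiers, and each tier is much larger than the one above it. In a typical order, each tier is for a while the highest one seen, with more arrivals than the memory can hold. If a legitimate instance hides its best arm in such a prefix with probability well above $\delta$, the algorithm must search that tier. Each search costs $\Omega(H)$.

> **A hard instance $\mathcal I$ with parameter $J\ge1$**
>
> 1. Let $G:=100m$ and $r:=10G$. For $0\le i\le J$, tier $i$ has $a_i:=Gr^i$ arms. We require $M:=\sum_{i\le J}a_i\le n$.
> 2. Each of the next $n-M$ tiers has a single arm.
> 3. The arms of tier $i$ have mean $\mu_i:=\frac12-\frac i{8n}$, except that one arm of tier $0$ is raised by $\varepsilon$.

The arms outside tier $0$ contribute at most $n\,c(n\varepsilon)\le c(\varepsilon)/n$ to $H$. Therefore
$$(G-1)c(\varepsilon)\le H\le Gc(\varepsilon).\tag{2}$$

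Fix $1\le j\le J$. The *prefix* consists of the arms with stamp at most $t_j:=r^{-j}/2$. Let $v_i$ count the arms of tier $i$ in the prefix. Call the vector $v$ *typical* if:

- $v_i=0$ for $i<j$;
- $G/4\le v_j\le3G/4$;
- $v_i\le a_{i-j}$ for $j<i\le J$.

The first condition fails with probability at most $G/r=1/10$. For $j\le i\le J$, the variable $v_i$ is binomial with mean $a_{i-j}/2$. By Chebyshev's inequality, the other two conditions fail with probability at most $8/G+\sum_{i=1}^J2/a_i\le1/10$. So $v$ is typical with probability at least $1/2$.

A *decoy for tier $j$* is an instance with the following properties.

1. It gives the algorithm the same inputs as $\mathcal I$, and its best arm has mean $\mu_j+\varepsilon$.
2. Let $E_v$ be the event that its prefix contains the best arm and, once that arm is lowered to $\mu_j$, consists of exactly $v_i$ arms of mean $\mu_i$ for each $i$. Then $\Pr(E_v)\ge\delta^{1/5}\Pr_{\mathcal I}(v)$ for every typical $v$.

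**Lemma 4.1.** *If tier $j$ has a decoy, then a $\delta$-correct algorithm run on $\mathcal I$ makes $\Omega(H)$ expected pulls on tier $j$.*

*Proof.* Draw $v$ from its law under $\mathcal I$, conditioned on being typical. Then draw an order $\sigma$ of the decoy conditioned on $E_v$. The events $E_v$ are disjoint, so this distribution has density at most $2\delta^{-1/5}$ with respect to a random order of the decoy. The algorithm thus fails on $\sigma$ with probability at most $2\delta^{4/5}$, and Lemma 3.1 applies.

Condition on $v$ and on the means in $\sigma^-$. The position $P$ is then uniform among the $v_j$ prefix positions of mean $\mu_j$, independently of the run on $\sigma^-$. So the probability that arm $P$ is output, or is in memory when the prefix ends, is at most $(m+1)/v_j<1/4$. Together with Lemma 3.1, this shows that with probability at least $1/2$, arm $P$ is pulled more than $u$ times while the prefix is being read.

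During the prefix, the arms of mean $\mu_j$ therefore receive at least $Gu/8$ expected pulls. The prefix of $\sigma^-$ has the same law as the prefix of $\mathcal I$ conditioned on being typical. Hence tier $j$ of $\mathcal I$ receives at least $Gu/16$ expected pulls, which is $\Omega(H)$ by (2). ∎

It remains to construct decoys for all $J$ tiers, with $J$ as large as possible.

### 4.2 Proof of Theorem 1

Take the largest $J$ with $M\le\min\{n,\sqrt D\}$. Then $J=\Omega(\ln\min\{n,D\}/\ln(m+1))$. The decoy for tier $j$ is $\mathcal I$ with every mean lowered by $j/(8n)$. It has exactly the same gaps.

Fix a typical $v$. The decoy has at least $v_i$ arms of mean $\mu_i$ for every $i$, where its best arm is counted at $\mu_j$. All but at most $j$ of its single-arm tiers have the mean of a single-arm tier of $\mathcal I$. These shared tiers agree with $v$ with probability at least $\Pr_{\mathcal I}(v)$.

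There are at most $M+j\le2M$ other arms. Prescribe for each whether it lies in the prefix, consistently with $E_v$. Since $1/M\le t_j\le1/2$, the prescription holds with probability at least $M^{-2M}\ge\delta^{1/5}$, independently of the shared tiers. So we have a decoy, and summing Lemma 4.1 over $j$ gives $\Omega(JH)$. ∎

### 4.3 Proof of Theorem 3

Take $J:=\lfloor c_0\min\{\ln n,D/m\}/\ln(m+1)\rfloor$ for a small constant $c_0>0$. Then $M\le r^{2J}\le n$.

To build the decoy for tier $j$, keep all tiers $i>j$. Keep $G-1$ arms of tier $j$, and raise one of them by $\varepsilon$. Give all remaining arms of tiers $0,\dots,j$ a common gap $g\in[\varepsilon,1/4]$. This preserves $n$ and $g_2=\varepsilon$.

At $g=\varepsilon$, the complexity of the new instance is at least $Gc(\varepsilon)$. At $g=1/4$, it is at most $(G-1)c(\varepsilon)$. By (2) and continuity, some $g$ makes it exactly $H$.

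The counts in tiers $i>j$ have the same law as in $\mathcal I$. Among the at most $2a_j$ other arms, require the prefix to contain precisely $v_j$ specified kept arms of tier $j$, including the best one. For small $c_0$, this has probability at least
$$t_j^{\,G}(1-t_j)^{2a_j}\ge(2r^J)^{-G}e^{-2G}\ge\delta^{1/5}.$$
Lemma 4.1 again gives $\Omega(JH)$. ∎

## 5 The Algorithm

### 5.1 A High-level Overview of the Analysis

The algorithm runs two processes side by side. An *estimator* stores no arms and produces increasingly accurate estimates of $p^*$. A *selector* keeps $m$ arms and samples them only when it must make room.

The selector works at accuracy $\varepsilon$ only when the best arms seen so far are within $O(\varepsilon)$ of one another. The best arm seen by time $t$ has rank about $1/t$. Let $R$ be the largest relevant rank that has at least $R/D$ further arms within $O(\varepsilon)$ of it. Near-ties are rare before time $1/R$. By time $\mathrm{poly}(D)/R$, the estimator knows $p^*$ to within $\varepsilon$, and later work at this accuracy can be charged to $H$. Only $O(\log D)$ doublings of time lie in between.

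We use the first $\delta$ fraction of the stream to set up a filter that admits only $\mathrm{poly}(1/\delta)$ arms to the selector. This avoids a union bound over all $n$ arms.

We assume that $\delta$ is below a small absolute constant and prove failure probability $O(\delta)$. Rescaling $\delta$ changes the bound of Theorem 2 by a constant factor. Each use of an arm draws on its own pre-sampled list of rewards, independent of the stamps.

### 5.2 A Coarse Estimate of the Best Reward

**Lemma 5.1 (Filter).** *Let $\delta^{-2}\le Q\le n$ and $\gamma=g_Q$. There is a single-arm test with parameter $\theta$ for which the following hold simultaneously for all $\theta$ within $\gamma/8$ of $p^*$.*

1. *With probability $1-O(1/Q)$, it accepts every arm of gap at most $\gamma/2$ and rejects every arm of gap at least $\gamma$.*
2. *Its cost on each arm is bounded by a function of that arm's rewards alone. The expectations of these bounds sum to $O(H\ln Q/D)$.*

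*Proof.* Stage $\ell=1,2,\dots$ takes $b_\ell:=\lceil4^\ell\ln(\ell Q)\rceil$ pulls and rejects if their average is below $\theta-5\gamma/8-2^{-\ell}$. Put $U:=QH\gamma^2$. The last stage is the first one with both $2^{-\ell}\le\gamma/8$ and $b_\ell\ge32\gamma^{-2}\ln U$. Note that $H\ge(Q-1)c(\gamma)$, so $U\ge e$.

An arm of gap at most $\gamma/2$ is rejected with probability at most $\sum_\ell(\ell Q)^{-2}$. There are fewer than $Q$ such arms.

An arm of gap $g\ge\gamma$ survives a stage with $2^{-\ell}\le g/8$ only if its average is at least $g/8$ too high. This has probability at most $\exp(-b_\ell g^2/32)\le Q^{-2}$. Its expected cost is therefore $O(c(g)\ln Q/D)$. At the last stage, the probability is at most $U^{-g^2/\gamma^2}\le1/(QHg^2)$. Summed over the arms, this is at most $1/Q$.

Each of the fewer than $Q$ arms of gap below $\gamma$ costs $O(c(\gamma)\ln Q/D+\gamma^{-2}\ln U)$. Their total is as claimed, because $Q\gamma^{-2}\ln U\le2Q\gamma^{-2}\ln Q+H$. ∎

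**Lemma 5.2 (Quantile estimate).** *Let $(1+q)R\le R'\le n$ with $0<q\le1$, and let $\rho\le 1/2$. Fix a window of length $\tau=C\ln(1/\rho)/(q^2R)$ for a large constant $C$. With probability $1-\rho$ over the stamps, the following holds. Take any set of arms in the window that includes all those of rank at most $R'$. From $\eta$-accurate estimates of their means, we can estimate $p^*$ to within $g_{R'}-g_R+\eta$.*

*Proof.* Let $j:=\lceil(1+q/2)\tau R\rceil$. By the Chernoff bounds, with probability $1-\rho$ the window has fewer than $j$ arms of rank at most $R$, and at least $j$ arms of rank at most $R'$. The $j$-th largest estimate then lies in $[p^*-g_{R'}-\eta,\ p^*-g_R+\eta]$. Add $g_R$ to it. ∎

From now on, $Q:=\lceil\delta^{-2}\rceil$ and $\gamma:=g_Q$. If $n<Q$, we instead set $\gamma:=100$ and let the filter accept every arm. In both cases, fewer than $Q$ arms have gap below $\gamma$.

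**Lemma 5.3.** *Using only the window $[0,\delta]$ and no stored arms, we can estimate $p^*$ to within $\gamma/100$ on an event of probability $1-O(\delta)$. The expected number of pulls made on that event is $O(H)$.*

*Proof.* The case $n<Q$ is trivial. Otherwise let $Q_j:=2^{20j}Q$. Whenever $Q_j\le n$, let $\gamma_j:=g_{Q_j}$ and $\eta_j:=\gamma_j/(100\cdot4^j)$. We obtain an $\eta_j$-accurate estimate for each such $j$, in decreasing order of $j$.

If $\gamma_{j+1}$ is defined and at most $4\gamma_j$, the previous estimate suffices. Otherwise we open a new window. In it, we apply Lemma 5.1 with parameter $Q_{j+1}$ and the previous estimate, or accept every arm if $n<Q_{j+1}$. All ranks up to $Q_j$ are accepted, and all accepted ranks are below $Q_{j+1}$. We estimate each accepted arm to within $\eta_j/2$ using $O(16^j\gamma_j^{-2}\ln Q_j)$ pulls.

By the pigeonhole principle, there are ranks $Q_j/2\le R<R'\le Q_j$ with $g_{R'}-g_R\le\eta_j/2$ and $R'-R=\Omega(4^{-j}R)$. Lemma 5.2 gives the required estimate with a window of length $\tau_j=O(16^j\ln Q_j/Q_j)$. The whole step fails with probability $O(1/Q_j)$.

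Since $Q_j/\gamma_j^2=O(H)$, the expected cost of the step is $O(\tau_j16^jH\ln Q_j)$. These costs sum to $O(H)$, and $\sum_j\tau_j=O(D\delta^2)\le\delta$. ∎

### 5.3 Refining the Estimate

Lemma 5.2 is too expensive at fine accuracies, because it measures $\mathrm{poly}(D)$ arms individually. We replace it with a probe whose output is roughly the inverse distance between an arm's mean and a chosen point $x$.

Let $\psi(t)$ equal $1$ for $|t|\le1$, equal $0$ for $|t|\ge4$, and be linear in between. Let $C_0$ be a large constant.

> **PROBE$(x,w)$, for $0<w\le32$**
>
> 1. Let $h_k:=2^kw$, and let $J$ be the least index with $h_J\ge1+2w$. Put $\Lambda_k:=C_0\ln(3+\min\{k,J-k\})$.
> 2. For $k=J,J-1,\dots,0$, pull the arm $\lceil\Lambda_k/h_k^2\rceil$ times and let $\hat\mu$ be the average. The arm *passes* stage $k$ with probability $\psi((\hat\mu-x)/h_k)$. Stop at the first stage it does not pass.
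> 3. Output $Y:=\sum_{k\text{ passed}}1/h_k$.

Let $f(\mu)$ be the expected output on an arm of mean $\mu$. The algorithm can compute this polynomial.

**Lemma 5.4.** *Suppose $y:=|x-\mu|\le1+4w$. Let $k$ be the least index with $5h_k>y$, so that $h_k=\Theta(w+y)$. Then:*

1. *$0\le Y\le2/w$, and both $\mathbb E[Y^2]$ and $|f'(\mu)|$ are $O((w+y)^{-2})$.*
2. *The expected number of pulls is $O(\Lambda_k(w+y)^{-2})$.*
3. *If $x-\mu\ge3w/2$, then $f'(\mu)=\Omega((w+y)^{-2})$.*

*Proof.* Let $\pi_j(\mu)$ be the probability of passing stage $j$ once it is reached. Let $\nu$ be the number of pulls in that stage, and put $\psi_j(t):=\psi((t-x)/h_j)$. Differentiating the binomial expectation gives
$$\pi_j'(\mu)=\nu\,\mathbb E\Big[\psi_j\Big(\frac{S+1}\nu\Big)-\psi_j\Big(\frac S\nu\Big)\Big],\qquad S\sim\mathrm{Bin}(\nu-1,\mu).$$

Since $h_j\le130$, a large $C_0$ ensures that $\nu\ge2$ and $1/\nu\le h_j/8$. By Hoeffding's inequality, both $S/\nu$ and $(S+1)/\nu$ are within $h_j/2$ of $\mu$, except with probability at most $\xi_j:=2e^{-\Lambda_j/8}$. The sum $\xi:=\sum_j\xi_j$ can be made smaller than any given constant by increasing $C_0$, uniformly in $J$. The shape of $\psi$ now gives four facts.

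- (a) Always $|\pi_j'|\le1/h_j$. If $\mu\le x$, then $\pi_j'\ge-\xi/h_j$.
- (b) If $j<k$, then $\pi_j\le\xi$.
- (c) If $y\le3h_j/2$, then $\pi_j\ge1/2$. If $y\le h_j/2$, then $\pi_j\ge1-\xi_j$.
- (d) If $x-\mu\in[3h_j/2,3h_j]$, then $\pi_j'\ge1/(4h_j)$.

By (b), stage $j$ is reached with probability at most $\xi^{(k-j-1)_+}$. For $\xi\le1/20$,
$$\sum_j\xi^{(k-j-1)_+}h_j^{-2}=O(h_k^{-2}),\tag{3}$$
with a constant independent of $C_0$. If $j$ is the last stage passed, then $Y\le2/h_j$. This proves the bounds on $Y$ and $\mathbb E[Y^2]$. Consecutive values of $\Lambda_j$ differ by a factor below $1.3$, so the same geometric sum proves item 2.

Next, the product rule gives
$$f'=\sum_j\frac1{h_j}\sum_{i\ge j}\pi_i'\prod_{l\ge j,\ l\ne i}\pi_l.\tag{4}$$
Each product is at most $\xi^{(k-j-1)_+}$. By (a) and (3), $|f'|=O(h_k^{-2})$. Likewise, when $\mu\le x$, the negative terms of (4) have total size $O(\xi h_k^{-2})$.

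For item 3, we have $3w/2\le y\le3h_J$, so some index $j$ satisfies the condition in (d). By (c), $\prod_{l>j}\pi_l\ge(1-\xi)/4\ge1/5$. The term of (4) with this $j$ and $i=j$ is thus at least $1/(20h_j^2)$. It dominates the negative terms when $\xi$ is small. ∎

Let $e_\varepsilon(R):=|\{i>R:g_i\le g_R+4\varepsilon\}|$. Call a rank $R$ *$\varepsilon$-crowded* if $g_R\le\gamma/4$ and $e_\varepsilon(R)\ge R/D$.

**Lemma 5.5 (Refinement).** *Let $\varepsilon\le\gamma/100$ and let $R$ be $\varepsilon$-crowded. There is a length $\tau$, computable from the gaps, with $D/n\le\tau\le D^{O(1)}/R$ and the following property. Fix a window of length $\tau$ and a number $\tilde p$ within $8\varepsilon$ of $p^*$. Using that window and no stored arms, we can estimate $p^*$ to within $\varepsilon$ with probability $1-\delta^2$. The expected number of pulls is $O(D\varepsilon^{-2}\ln D+\tau H)$.*

*Proof.* **Placing the probe.** As $p^*$ increases, arms below the probe raise the expected output, while arms above it may lower it. We choose a position at which the first effect dominates.

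Let $R':=R+\lceil R/D\rceil$ and $b:=g_{R'}$, so that $b\le0.3\gamma$. Define $B(t):=|\{i\le R':g_i\ge b-t\}|$. For $t\ge32\varepsilon$, we have $R/D\le B(t)\le2R$.

Let $\alpha>0$ be a small constant, and let $w$ maximize $B(t)/t^\alpha$ over $t\ge32\varepsilon$. Then $w\le32\varepsilon(2D)^{1/\alpha}$. Also $w\le32$, because $B$ is constant for $t\ge1$. Set
$$z:=b-3w,\qquad y_i:=w+|g_i-z|,\qquad F:=\sum_{i=1}^ny_i^{-2}.$$
The arms counted by $B(w)$ have $y_i\le4w$, so $F\ge B(w)/(16w^2)$.

Call arm $i$ *upper* if $g_i<b-w$. Such an arm has $y_i\ge(b-g_i)/3$. Since $B(t)\le B(w)(t/w)^\alpha$ for $t\ge w$,
$$\sum_{i\text{ upper}}y_i^{-2}\le9\int_w^\infty\frac{2(B(t)-B(w))}{t^3}\,dt\le\frac{9\alpha B(w)}{w^2}\le144\,\alpha F.\tag{5}$$

We use PROBE$(x,w)$ with $x:=\tilde p-z$. Define $\Phi(p):=\sum_if(p-g_i)$ on the interval $[\tilde p-8\varepsilon,\tilde p+8\varepsilon]\cap[g_n,1]$, which contains $p^*$.

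For $p$ in this interval, $x-(p-g_i)$ is within $w/4$ of $g_i-z$. So Lemma 5.4 applies to every arm with $w+y=\Theta(y_i)$, and its item 3 applies to every arm that is not upper. For small $\alpha$, (5) gives $\Phi'(p)=\Omega(F)$ throughout the interval.

**The estimate.** Set $\tau:=C_1D/(\varepsilon^2F)$ for a large constant $C_1$. The bounds on $\tau$ follow from $R/(16Dw^2)\le F\le n/w^2$. Probe every arm in the window, and let $Z$ be the sum of the outputs. Return the $p$ in the interval that minimizes $|\tau\Phi(p)-Z|$.

The stamps are independent, so $Z$ is a sum of $n$ independent variables in $[0,2/w]$. Its mean is $\tau\Phi(p^*)$ and its variance is $O(\tau F)$. By Bernstein's inequality, with probability $1-\delta^2$ it deviates from its mean by $O(\sqrt{C_1}D/\varepsilon)$. The slope of $\tau\Phi$ is $\Omega(C_1D/\varepsilon^2)$. The error is therefore $O(\varepsilon/\sqrt{C_1})$, which is at most $\varepsilon$.

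**The cost.** We apply item 2 of Lemma 5.4 to three kinds of arms.

- An arm with $g_i\ge\gamma$ has $y_i\ge g_i/2$. Bounding $\Lambda_k$ through $J-k$ shows that it costs $O(c(g_i))$.
- An arm with $g_i<\gamma$ and $y_i\le Qw$ has $k=O(D)$, so it costs $O(y_i^{-2}\ln D)$.
- Each of the fewer than $Q$ remaining arms has $\Lambda_k=O(y_i/w)$, so it costs $O(1/(Qw^2))$. Together they cost $O(F)$.

Each arm lies in the window with probability $\tau$. The expected total is $O(\tau F\ln D+\tau H)$, as claimed. ∎

### 5.4 The Complete Algorithm

Let $\varepsilon_\ell:=2^{-\ell}$, and let $c_\ell:=\lceil4^\ell\ln(\ell Q)\rceil$ for $\ell\ge1$. Let $L$ be the least level with $2\varepsilon_L<g_{m+1}$. Then
$$c_L=O(H/\kappa),\qquad\sum_{\ell<L}c_{\ell+1}N(12\varepsilon_\ell)=O(H).\tag{6}$$
For the second bound, arm $i\ge2$ contributes a geometric sum of size $O(c(g_i))$, and the best arm contributes $O(c_L)$.

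Call a level $\ell<L$ *critical* if $\varepsilon_\ell<\min\{\gamma/100,\varepsilon_L/\delta\}$. There are $O(D)$ critical levels. For each of them, let $R_\ell$ be the largest $\varepsilon_\ell$-crowded rank, or $1$ if there is none. The sequence $R_\ell$ is non-increasing.

> **The estimator**
>
> 1. Run Lemma 5.3 on $[0,\delta]$. Apply the filter of Lemma 5.1, with this estimate, to all later arms.
> 2. Let $\ell_0$ be the first critical level, if any. If $\gamma/100>\varepsilon_L/\delta$, run Lemma 5.2 on the accepted arms with $R=R_{\ell_0}$, $R'=R+\lceil R/D\rceil$, $q=1/D$, $\rho=\delta$ and $\eta=\varepsilon_{\ell_0}$. Use $c_{\ell_0}$ pulls per arm.
> 3. For each critical level $\ell$ in increasing order, round the latest estimate to a multiple of $\varepsilon_\ell$. Run Lemma 5.5 with $\varepsilon_\ell$ and $R_\ell$, probing arms whether or not they are accepted.
>
> The windows are consecutive. Steps 2 and 3 stop if the required crowded rank does not exist or the next window does not fit in $[0,1]$.

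The selector sees only the accepted arms with stamp above $\delta$. Each starts at level $0$ with estimate $1/2$. *Promoting* an arm to level $\ell$ replaces its estimate by the average of $c_\ell$ fresh pulls. An arm at level $\ell$ has *lower and upper bounds* equal to its estimate minus and plus $\varepsilon_\ell$.

> **The selector**
>
> Maintain $\theta$ as the largest number obtained so far in either of two ways:
>
> - $\hat p-\eta$, where the estimator has produced $\hat p$ with stated accuracy $\eta$;
> - $y+g_j$, where $j$ distinct arms have had lower bounds of at least $y$.
>
> 1. Store the arriving arm if there is room.
> 2. Otherwise $m+1$ arms are in hand. While none of them has upper bound below $\theta$, promote one of the lowest level. Then discard an arm whose upper bound is below $\theta$, and keep the rest.
> 3. At the end of the stream, run Proposition 2.2 on the stored arms, cut off after $O(H)$ pulls.

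No arm goes beyond level $L$. Indeed, suppose all $m+1$ arms in hand are at level $L$, and let $y$ be their smallest lower bound. Then $\theta\ge y+g_{m+1}>y+2\varepsilon_L$, so an arm can be discarded.

### 5.5 The Formal Analysis

Let $\mathcal E$ be the event that all of the following hold:

- the best arm has stamp above $\delta$;
- the coarse estimate, the filter and step 2 of the estimator succeed;
- for every rank below $Q$ and every level $\ell$, the level-$\ell$ estimate is $\varepsilon_\ell$-accurate;
- each scheduled refinement succeeds for every input $\tilde p\in\varepsilon_\ell\mathbb Z$ within $8\varepsilon_\ell$ of $p^*$.

The last condition involves at most $17$ fixed inputs per level. It handles the dependence of the actual input on the past. A union bound gives $\Pr(\mathcal E)=1-O(\delta)$.

**Claim 5.6.** *There is an absolute constant $A$ with the following property. For a critical level $\ell$, put $s_\ell:=\min\{1,D^A/R_\ell\}$. On $\mathcal E$, all estimates have their stated accuracy, and $\theta\ge p^*-2\varepsilon_\ell$ at all times after $\delta+s_\ell$. The expected cost of the estimator on $\mathcal E$ is $O(H+\lambda H/\kappa)$, where $\lambda:=\ln\min\{n,D\}$.*

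*Proof.* Before step 3, the error is at most $5\varepsilon_{\ell_0}$ if step 2 was run, and at most $\gamma/100\le2\varepsilon_{\ell_0}$ if it was not needed. By induction, each refinement receives one of the inputs covered by $\mathcal E$.

The bound on $\theta$ is vacuous if $\delta+s_\ell\ge1$. Otherwise all critical levels up to $\ell$ have crowded ranks of at least $R_\ell$. They use $O(D)$ windows, each of length at most $D^{O(1)}/R_\ell$, which proves the bound.

Step 1 costs $O(H)$. Step 2 costs at most $Qc_{\ell_0}=O(c_L)$, since it runs only when $\varepsilon_{\ell_0}\ge\varepsilon_L/(2\delta)$. For step 3, we bound the cost at each level by the sum over its at most $17$ possible inputs. The windows are disjoint, so the total is $O(H+c_L\ln D)$. A refinement window fits only if $n\ge D$, in which case $\ln D=\lambda$. Now apply (6). ∎

**Lemma 5.7 (Correctness).** *The algorithm outputs the best arm with probability $1-O(\delta)$.*

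*Proof.* On $\mathcal E$, we always have $\theta\le p^*$. For the second rule defining $\theta$, note that among $j$ arms of mean at least $y$, one has gap at least $g_j$. The best arm reaches the selector, and its upper bound is always at least $p^*$. So it is never discarded. The stored arms then form an instance of complexity at most $H$, and Proposition 2.2 applies. ∎

Let $X_\ell$ count the promotions from level $\ell$ to level $\ell+1$ on $\mathcal E$, and let it be zero outside $\mathcal E$.

**Claim 5.8.** *For every critical level $\ell$,*
$$\mathbb E[X_\ell]=O\left(\lambda\sqrt\kappa+N(12\varepsilon_\ell)\Big(1+\frac\lambda{\ln(\kappa+1)}\Big)\right).$$

*Proof.* Write $\varepsilon=\varepsilon_\ell$ and $s=s_\ell$. At a promotion from level $\ell$, all arms in hand have level at least $\ell$ and upper bound at least $\theta$. Hence
$$\text{all arms in hand have mean at least }\theta-2\varepsilon.\tag{7}$$
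By Claim 5.6, at most $N(4\varepsilon)$ such promotions occur after time $\delta+s$.

**Early promotions come from ties.** Consider an earlier promotion, and let $R$ be the best rank the selector has seen. That arm either has been discarded or is in hand at level at least $\ell$. In both cases $\theta\ge p^*-g_R-2\varepsilon$. By (7), every arm in hand has gap at most $g_R+4\varepsilon$.

The coarse estimate gives $\theta\ge p^*-\gamma/50$, so (7) also gives $g_R\le\gamma/4$. Every better arm would pass the filter, and therefore none has arrived since time $\delta$.

Call $(R,i)$ a *tie* if:

- $R<i$, $g_R\le\gamma/4$ and $g_i\le g_R+4\varepsilon$;
- both arms have stamps in $[\delta,\delta+s]$;
- no arm of rank less than $R$ arrives between time $\delta$ and the later of the two.

At least two arms are in hand, so the promoted arm belongs to a tie.

Rotating all stamps by $-\delta$ modulo $1$ leaves them independent and uniform. After the rotation, a tie requires $R$ and $i$ to come first among $\{1,\dots,R,i\}$. Thus
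$$\Pr\big((R,i)\text{ is a tie}\big)\le\min\{s^2,2/R^2\}.$$
Note also that $1\le sR_\ell\le\min\{n,D^A\}$. We split the ranks with $g_R\le\gamma/4$ into three classes.

**Sparse ranks: $R>R_\ell$.** These are not crowded, and they are less than $Q$. Their expected number of ties is at most $\sum_{R<Q}2/(DR)=O(1)$.

**Light ranks: $R\le R_\ell$ and $e_\varepsilon(R)\le\sqrt\kappa R$.** Their expected number of ties is at most
$$\sqrt\kappa\sum_{R\le R_\ell}\min\{Rs^2,2/R\}=O\big(\sqrt\kappa\,(1+\ln(sR_\ell))\big)=O(\lambda\sqrt\kappa).$$

**Heavy ranks: $R\le R_\ell$ and $e_\varepsilon(R)>\sqrt\kappa R$.** Here we count promoted arms directly.

First, at most $N(12\varepsilon)$ arms with means in any interval $[y,y+8\varepsilon]$ are promoted from level $\ell$. When the $j$-th of them is about to be promoted, $j$ arms have had lower bounds of at least $y-2\varepsilon$. Its own upper bound is at most $y+10\varepsilon$. Therefore $y-2\varepsilon+g_j\le\theta\le y+10\varepsilon$, which gives $g_j\le12\varepsilon$.

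Let $\rho_1$ be the smallest heavy rank. Let $\rho_{j+1}$ be the smallest heavy rank whose gap exceeds $g_{\rho_j}+4\varepsilon$. Then $\rho_{j+1}>(1+\sqrt\kappa)\rho_j$. Group $j$ consists of the heavy ranks from $\rho_j$ up to, but excluding, $\rho_{j+1}$, and the last group takes all remaining heavy ranks.

All arms in the ties of group $j$ have gaps in $[g_{\rho_j},g_{\rho_j}+8\varepsilon]$. So the group accounts for at most $N(12\varepsilon)$ promotions.

Unless it is the last group, group $j$ has a tie only if some rank less than $\rho_{j+1}$ arrives in $[\delta,\delta+s]$. The expected number of groups with a tie is thus at most
$$1+\sum_j\min\{1,s\rho_{j+1}\}=O\Big(1+\frac{\ln(sR_\ell)}{\ln(1+\sqrt\kappa)}\Big)=O\Big(1+\frac\lambda{\ln(\kappa+1)}\Big).$$
Adding the three classes proves the claim. ∎

**Lemma 5.9 (Sample Complexity).** *The expected number of pulls made on $\mathcal E$ is at most $T:=CH(1+\lambda/\ln(\kappa+1))$, for an absolute constant $C$.*

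*Proof.* Claim 5.6 covers the estimator, and the final offline call costs $O(H)$. The promotions cost $\sum_{\ell<L}c_{\ell+1}X_\ell$, which we split by level.

- If $\varepsilon_\ell\ge\gamma/100$, the coarse estimate and (7) give $X_\ell\le N(4\varepsilon_\ell)$. By (6), these levels cost $O(H)$.
- If $\varepsilon_\ell\ge\varepsilon_L/\delta$, we use $X_\ell\le Q$. These levels cost $O(Q\delta^2c_L)=O(H)$.
- By Claim 5.8 and (6), the critical levels cost $O\big(\lambda H/\sqrt\kappa+H(1+\lambda/\ln(\kappa+1))\big)$ in expectation.

Since $\ln(\kappa+1)=O(\sqrt\kappa)$, the lemma follows. ∎

**Proof of Theorem 2.** Abort the algorithm if it is about to exceed $T/\delta$ pulls. By Lemma 5.9 and Markov's inequality, the probability that $\mathcal E$ holds and the algorithm aborts is at most $\delta$. With Lemma 5.7, the failure probability remains $O(\delta)$.

The runs outside $\mathcal E$ contribute at most $O(\delta)\cdot T/\delta$ to the expected number of pulls. The unconditional expectation is therefore $O(T)$. Rescaling $\delta$ by a constant completes the proof. ∎

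**Remark 5.10.** For constant $\delta$, the cutoff is $O(H)$. So with known gaps and random arrival, one stored arm and $O(H)$ pulls suffice on every run. For small $\delta$, our upper bound holds only in expectation. Both lower bounds also apply to algorithms with a fixed pull budget, but we do not claim that they are tight there, nor that Theorem 3 is tight in expectation.
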